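# A Short Proof of the Multiobjective $H_\infty$ Filter Design Theorem for Lipschitz Nonlinear Systems via Direct Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the theorem of Abbaszadeh and Marquez on multiobjective $H_\infty$ observer design for Lipschitz nonlinear systems. Each of the three linear matrix inequalities (LMIs) of the theorem is evaluated at one explicit vector, and the results are added. The decay rate and the disturbance attenuation level then follow by integration. The conclusions hold at every feasible point of the LMIs. They are global for globally Lipschitz systems, and otherwise hold while the state and its estimate remain in the Lipschitz region. The same computation lowers the guaranteed $\mathcal L_2$ gain from the disturbance to the controlled output by a factor of $\sqrt2$.

**Keywords:** Lipschitz nonlinear systems, observers, $H_\infty$ filtering, LMI optimization

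## 1 Introduction

State estimation for systems with a Lipschitz nonlinearity has been studied for over fifty years. Thau [1] showed that an observer converges if the Lipschitz constant is small compared with the stability margin of the linear part of the error dynamics. His test presupposes an observer gain, and procedures for finding one were given later by Raghavan and Hedrick [2] and by Rajamani [3]. Disturbances were treated by de Souza, Xie and Wang [4], who used a Riccati approach to bound their effect on the estimation error.

Abbaszadeh and Marquez [5] combined these objectives in one LMI problem, in which the admissible Lipschitz constant and the attenuation level are both decision variables. Their main result is Theorem 5 of [5]. Its proof converts the block LMIs by Schur complements and bounds the nonlinear term by a weighted Young inequality and eigenvalue estimates. It then bounds that term a second time to account for the output matrix. Their extension to uncertain plants [6] also uses Young's inequality and Schur complements, for different LMIs. Zemouche and Boutayeb [7] obtained less restrictive design conditions by reformulating the Lipschitz property.

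The work closest to ours in method is that of Corless and Chakrabarty [8, Lemma 7], who obtain a dissipation inequality by evaluating an LMI on the error, the nonlinear term and the disturbance. Their LMI differs from those of [5], and would first have to be derived from them for their result to apply.

In this paper we prove the theorem of [5] by three substitutions into its LMIs as they stand. No Schur complement, Young inequality or cited lemma is needed. The design is that of [5], and the use of LMIs as quadratic forms in a dissipation argument is standard [8, 9, 10]. Our contribution is the choice of vectors. It makes the Lipschitz parameter drop out, and it retains a term that improves the attenuation level.

Section 2 states the problem. Section 3 obtains the decay rate from the first two LMIs, and Section 4 obtains the attenuation level from the third. Section 5 concludes the main theorem. Section 6 gives two examples on the limits of the result, which are not used in the proof.

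## 2 Preliminaries and Problem Statement

Consider the system
$$\dot x=Ax+\Phi(x,u)+Bw,\qquad y=Cx+Dw,\tag{1}$$
with state $x\in\mathbb R^n$, known input $u$ and disturbance $w\in\mathcal L_2[0,\infty)$. For every admissible $u$, assume that
$$\|\Phi(x_1,u)-\Phi(x_2,u)\|\le\gamma\|x_1-x_2\|\qquad\text{for all }x_1,x_2\in\mathcal D,\tag{2}$$
where $\|\cdot\|$ is the Euclidean norm. The observer is
$$\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x).\tag{3}$$
Put $e=x-\hat x$ and $\phi=\Phi(x,u)-\Phi(\hat x,u)$. Then
$$\dot e=(A-LC)e+\phi+(B-LD)w,\qquad \|\phi\|\le\gamma\|e\|.\tag{4}$$
The controlled output is $z=He$. We write $h=\bar\sigma(H)$ for the largest singular value of $H$, so that $\|z\|\le h\|e\|$.

Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. All estimates below refer to time intervals, starting at $0$, on which $x$ and $\hat x$ lie in $\mathcal D$. If $\mathcal D=\mathbb R^n$, this is no restriction and the results are global. Remark 3 treats the local case.

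The gain $L$ should meet two requirements:

- **Decay rate $\beta$.** For $w=0$, the error dynamics is asymptotically stable and $\exp(\beta t)\|e(t)\|\to0$.
- **Attenuation level $\mu$.** For $e(0)=0$, we have $\|z\|_{\mathcal L_2}\le\mu\|w\|_{\mathcal L_2}$.

The theorems of [5] label the attenuation level "$w\to e$". However, the bound specified and proved there (equations (38) and (60)) is the one above, for $w\to z$. Example 2 shows that the label cannot be read literally.

To *evaluate* an inequality $M\le0$ at a vector $v$ means to write $v^TMv\le0$, and likewise for $M\ge0$. We allow nonstrict LMIs, which include the strict ones of [5].

## 3 Nonlinear Observer with Guaranteed Decay Rate

In this section the first two substitutions are made. We keep the disturbance in the computation for use in Section 4.

**Theorem 1.** *Consider the system (1)–(2) and the observer (3). Suppose that scalars $\beta\ge0$, $\alpha\ge1$, $\epsilon>0$, $\xi>0$ and matrices $P=P^T>0$, $F$ satisfy*
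$$A^TP+PA+2\beta P-C^TF^T-FC\le-(\alpha+\epsilon)I,\tag{5}$$
$$\begin{bmatrix}\frac{1-h^2}{2}\,\xi I&P\\ P&\frac{1-h^2}{2}\,\xi I\end{bmatrix}\ge0.\tag{6}$$
*Let $L=P^{-1}F$ and $\gamma\le\xi^{-1}$. Then, for $w=0$,*
$$\|e(t)\|\le\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}\,\exp\big(-(\beta+\delta)t\big)\,\|e(0)\|,\qquad\delta=\frac{\epsilon}{2\lambda_{\max}(P)}>0.\tag{7}$$

**Proof.** Let $V=e^TPe$ and $G=PB-FD$. Since $PL=F$, (4) gives
$$\dot V=2e^T(PA-FC)e+2e^TP\phi+2e^TGw.$$
Evaluate (5) at $e$:
$$2e^T(PA-FC)e+2\beta V\le-(\alpha+\epsilon)\|e\|^2.$$
Evaluate (6) at $(e,-\xi\phi)$ and divide by $\xi$:
$$2e^TP\phi\le\tfrac{1-h^2}{2}\big(\|e\|^2+\xi^2\|\phi\|^2\big)\le(1-h^2)\|e\|^2.$$
The last step uses $\xi\|\phi\|\le\|e\|$ and $1-h^2\ge0$, which follows from the diagonal of (6). Adding,
$$\dot V+2\beta V+(\epsilon+h^2)\|e\|^2\le 2e^TGw-(\alpha-1)\|e\|^2.\tag{8}$$
For $w=0$ the right side is nonpositive, so $\dot V\le-2(\beta+\delta)V$. Integrating and using $\lambda_{\min}(P)\|e\|^2\le V\le\lambda_{\max}(P)\|e\|^2$ gives (7). $\triangle$

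**Remark 1.** The case $\alpha=1$, $H=0$ gives the guarantee of Theorem 3 of [5]. Taking also $\beta=0$ gives that of Theorem 1 of [5].

## 4 Robust $H_\infty$ Performance of the Observer

We now bound the right side of (8), using the third LMI.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose also that, for some $\zeta>0$,*
$$\begin{bmatrix}H^TH+\frac12(\xi-2\alpha)I&I&PB-FD\\ I&-2\xi I&0\\ B^TP-D^TF^T&0&-\zeta I\end{bmatrix}\le0.\tag{9}$$
*Then, for every disturbance $w$, the function $V=e^TPe$ satisfies*
$$V(T)+2\int_0^T\|z\|^2dt\le V(0)+\zeta\int_0^T\|w\|^2dt.\tag{10}$$
*In particular, the observer has attenuation level $\sqrt{\zeta/2}$.*

**Proof.** Evaluate (9) at $(e,\tfrac12e,w)$:
$$\|z\|^2+\big(\tfrac\xi2-\alpha\big)\|e\|^2+\|e\|^2-\tfrac\xi2\|e\|^2+2e^TGw-\zeta\|w\|^2\le0.$$
The terms in $\xi$ cancel, leaving
$$2e^TGw-(\alpha-1)\|e\|^2\le\zeta\|w\|^2-\|z\|^2.\tag{11}$$
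The left side of (11) is the right side of (8). Hence
$$\dot V+2\beta V+(\epsilon+h^2)\|e\|^2+\|z\|^2\le\zeta\|w\|^2.\tag{12}$$
Since $\|z\|\le h\|e\|$, it follows that $\dot V+2\|z\|^2\le\zeta\|w\|^2$. Integration gives (10). $\triangle$

**Remark 2.** Theorem 4 of [5] fixes $\xi=1/\gamma$ and replaces (9) by
$$\begin{bmatrix}H^TH+\frac12(\gamma+\gamma^{-1}-2\alpha)I&G\\ G^T&-\zeta I\end{bmatrix}<0.$$
Evaluating this at $(e,w)$ and using $\gamma+\gamma^{-1}\ge2$ gives (11) again. The guarantees of that theorem therefore follow as well, with level $\sqrt{\zeta/2}$.

**Remark 3.** Suppose that $\mathcal D$ contains the closed ball of radius $r$ about $x(t)$ for every $t\ge0$, and that
$$V(0)+\zeta\|w\|_{\mathcal L_2}^2<\lambda_{\min}(P)\,r^2.$$
Then $\|e(0)\|<r$. At a first time $T$ with $\|e(T)\|=r$, (10) would give $V(T)<\lambda_{\min}(P)r^2$, which is impossible. Thus $\hat x$ stays in $\mathcal D$, and the estimates hold for all time.

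## 5 Combined Performance and Multiobjective Optimization

We can now state Theorem 5 of [5], with the improved attenuation level. As in [5], maximization and minimization refer to the values certified by the LMIs.

**Theorem 3.** *Consider the system (1) and the observer (3). Fix $\beta>0$ and $0\le\lambda\le1$, and consider the problem*
$$\min\ [\lambda\xi+(1-\lambda)\zeta]\qquad\text{s.t. (5), (6), (9)}$$
*in the variables $\alpha>1$, $\epsilon>0$, $\xi>0$, $\zeta>0$, $P>0$ and $F$. The three LMIs may be taken strict or nonstrict. At any feasible point, put*
$$L=P^{-1}F,\qquad\gamma^*=\xi^{-1},\qquad\mu^*=\sqrt\zeta.$$

*(a) For every $\Phi$ satisfying (2) with $\gamma\le\gamma^*$, the error dynamics is asymptotically stable with decay rate $\beta$. Its $\mathcal L_2(w\to z)$ gain is at most $\mu^*/\sqrt2$, hence at most $\mu^*$. This holds globally if $\mathcal D=\mathbb R^n$, and otherwise for trajectories that remain in $\mathcal D$.*

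*(b) The problem is convex. Any minimizer maximizes $\gamma^*$ if $\lambda=1$ and minimizes $\mu^*$ if $\lambda=0$. If $0<\lambda<1$, it is Pareto optimal: no feasible point improves one of $\gamma^*$, $\mu^*$ without worsening the other.*

**Proof.** Part (a) follows from (7) and (10). Part (b) is the usual scalarization argument [11]. The cost and the constraints are affine in the variables, so the problem is convex. For $\lambda=1$ the cost is $1/\gamma^*$, and for $\lambda=0$ it is $(\mu^*)^2$. For $0<\lambda<1$, decreasing one of $\xi,\zeta$ without increasing the other would lower the cost. $\triangle$

**Remark 4.** With strict LMIs the feasible set is open, so the infimum is approached but not attained. Since part (a) holds at every feasible point, it covers any feasible approximate minimizer.

## 6 Illustrative Examples

Both examples use the scalar system
$$\dot x=-ax+\gamma(x-\tanh x)+w,\qquad C=D=0,\qquad a>\gamma>0.\tag{13}$$
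Its nonlinearity is of third order at the origin and has global Lipschitz constant $\gamma$. With zero initial states, $\hat x\equiv0$ and $e=x$ for every $L$.

For $R,s>0$, the trajectory $x(t)=Rt\exp(-st)$ is produced by the $\mathcal L_2$ disturbance $w=\dot x+(a-\gamma)x+\gamma\tanh x$. Direct integration gives
$$\|\dot x+(a-\gamma)x\|_{\mathcal L_2}^2=\big(s^2+(a-\gamma)^2\big)\|x\|_{\mathcal L_2}^2.$$
By dominated convergence, $\|\tanh x\|_{\mathcal L_2}/R\to0$ as $R\to\infty$. Letting $R\to\infty$ and then $s\to0$, we find that the $\mathcal L_2(w\to e)$ gain $g$ satisfies
$$g\ge\frac1{a-\gamma}.\tag{14}$$

**Example 1.** This example shows that the constant $1/\sqrt2$ cannot be lowered in a bound valid at all feasible points. Take $\gamma=1$, $H=\frac12$, $a>\frac73$ and
$$\xi=1,\qquad P=\tfrac38,\qquad F=0,\qquad\alpha=\tfrac74,\qquad\zeta=\tfrac9{32}.$$
Then (6) holds, and (5) holds for small enough $\beta,\epsilon>0$. The quadratic form of (9) at $(v_1,v_2,v_3)$ is
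$$-\tfrac12(v_1-2v_2)^2-\tfrac12\big(v_1-\tfrac34v_3\big)^2,$$
so (9) holds too. By (14), the gain from $w$ to $z$ is at least $1/(2a-2)$. As $a\downarrow\frac73$, this tends to $\frac38=\sqrt{\zeta/2}$.

**Example 2.** This example shows that $\mu^*$ need not bound the gain from $w$ to $e$, even near the optimum. Take $a=2$, $H=0.1$, $\beta=0.05$ and $\lambda=\frac12$. The point
$$\xi=1,\qquad P=0.49,\qquad F=0,\qquad\alpha=1.8,\qquad\epsilon=0.1,\qquad\zeta=\tfrac12$$
is strictly feasible. Indeed, (5) reads $-1.911<-1.9$, (6) reduces to $0.49<0.495$, and the quadratic form of (9) is
$$-\tfrac12(v_1-2v_2)^2-\tfrac12(v_3-0.98v_1)^2-0.3098\,v_1^2.$$

Now take any feasible point of equal or lower cost, so that $\xi+\zeta\le\frac32$. By (5) and (6), $1<4P\le2\xi$. Hence $\tau=2\xi-1$ is positive and $\gamma^*<a$. Choosing $\gamma=\gamma^*$ in (13), we get $g\ge\xi/\tau$ from (14). Therefore
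$$\xi+g^2\ge\frac34+\frac12\Big(\tau+\frac1\tau\Big)+\frac1{4\tau^2}>\frac74>\xi+\zeta,$$
and so $g>\mu^*$. A valid bound for the full error follows by integrating (12): under the assumptions of Theorem 2, the $\mathcal L_2(w\to e)$ gain is at most $\sqrt{\zeta/(\epsilon+h^2)}$.

## 7 Conclusions

The multiobjective observer theorem of Abbaszadeh and Marquez was proved by evaluating its three LMIs at $e$, $(e,-\xi\phi)$ and $(e,\frac12e,w)$. The sum is the dissipation inequality (12), which contains both the decay rate and the attenuation of the controlled output. Within the Lipschitz region, every feasible design achieves the level $\sqrt{\zeta/2}$ in place of $\sqrt\zeta$, with no change to the observer gain.
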